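# Algorithmic differentiation can fail for $\ell_1-\ell_2$ re-fitting on a set of data of positive measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariant re-fitting requires the Jacobian of a variational estimator, which is usually obtained by differentiating a convergent solver. We show that this procedure is not correct almost everywhere. For any step sizes and regularization parameter, we construct an $\ell_1-\ell_2$ analysis problem, with a non-injective forward operator and a specially designed analysis operator, whose saddle point is unique and affine on an open set of data. On a subset of positive measure, the primal-dual iterates started from zero converge, but their Jacobians do not, and the re-fitted iterates do not converge to the re-fitting. Hence the almost everywhere convergence of derivatives known for contractions does not extend to semi-algebraic firmly non-expansive maps with a unique fixed point. We also prove that a threshold decaying like $k^{-1/4}$ in the differentiated scheme recovers the Jacobian for every $\ell_1-\ell_2$ analysis problem, at almost all data for which the solution is unique.

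**1. Introduction.** Bias removal, risk estimation and bilevel learning all use the derivative of the solution of a convex problem. A common way to get it is to apply the chain rule along the iterations of a solver. The covariant least-square re-fitting (CLEAR) of Deledalle, Papadakis, Salmon and Vaiter [7] is implemented in this way, following [8]. This exchanges a derivative with a limit, and one would like to know that the exchange is valid for almost all data.

For $\ell_1$ analysis, [7, Theorem 21] proves that the differentiated primal-dual scheme converges when a small threshold $\beta>0$ is inserted in the derivative. The admissible values of $\beta$ depend on the unknown solution, and exact differentiation corresponds to $\beta=0$. The scheme is also given in [7] for $\ell_1-\ell_2$ analysis, the family containing isotropic total variation, but without a convergence result.

Several facts suggest that the threshold only matters on a null set. The estimator is smooth outside such a set under a restricted injectivity condition [12], and the chain rule gives the Jacobian of each iterate almost everywhere [4]. Derivatives converge for smooth contractions [9]. They also converge for forward-backward schemes under non-degeneracy assumptions [2, 11], and for primal-dual schemes under smoothness and strong convexity assumptions [3]. The closest result is that of Bolte, Pauwels and Vaiter [5], who prove almost everywhere convergence for path-differentiable contractions, with no non-degeneracy condition. They also show a failure for the heavy-ball method, which occurs at a single parameter value and uses a particular choice of generalized Jacobians.

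In this paper, we show that the exchange can fail on a set of positive measure. The solver is the one of [7], with its default initialization. The problem is convex and semi-algebraic, its primal and dual solutions are unique, and the Jacobians that fail to converge are classical ones. To our knowledge, no such example was known, even for a general semi-algebraic averaged iteration.

The reason is geometric. A non-expansive iteration can shrink a segment to a point without shortening it much, by folding it over and over. We design a problem on which the solver does this: in logarithmic time, one primal coordinate follows a tent map. Its dependence on the data then converges uniformly, while the total variation of the error stays bounded from below.

We also show that the threshold of [7] repairs the failure, and that it can be chosen without any knowledge of the solution.

**2. Background models and notation.** Given $\Phi\in\mathbb R^{n\times p}$ and linear maps $\Gamma_i:\mathbb R^p\to\mathbb R^2$, the $\ell_1-\ell_2$ analysis estimator is

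$$\hat x(y)\in\operatorname*{argmin}_{x\in\mathbb R^p}\ \tfrac12\|\Phi x-y\|^2+\lambda\sum_i\|\Gamma_ix\| .\tag{1}$$

Norms are Euclidean, and $\Gamma=(\Gamma_i)_i$. We write $\mathcal I=\{i:\Gamma_i\hat x(y)\ne0\}$ and denote by $J$ the Jacobian of $\hat x$ at $y$.

**2.1. The primal-dual solver.** Let $\sigma\tau\|\Gamma\|^2<1$, and let $\Pi$ project each block onto the disc of radius $\lambda$. With extrapolation parameter one, and up to a shift of the dual index, the algorithm of [6] used in [7] reads

$$\begin{aligned}x^{k+1}&=(\mathrm{Id}+\tau\Phi^\top\Phi)^{-1}\big(x^k+\tau(\Phi^\top y-\Gamma^\top z^k)\big),\\ z^{k+1}&=\Pi(z^k+\sigma\Gamma v^{k+1}),\qquad v^{k+1}=2x^{k+1}-x^k .\end{aligned}\tag{2}$$

We write $a^k=(x^k,z^k)$ and $a^{k+1}=\psi(a^k)$. A block is *saturated* if it lies on the boundary of its disc. At each step there are multipliers $\pi_i\ge0$, equal to zero unless $z_i^{k+1}$ is saturated, such that

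$$z_i^{k+1}-z_i^k=\sigma(\Gamma_iv^{k+1}-\pi_iz_i^{k+1}).\tag{3}$$

As observed in [10], (2) is a proximal point method. With the positive definite matrix $M=\begin{pmatrix}\mathrm{Id}/\tau&-\Gamma^\top\\-\Gamma&\mathrm{Id}/\sigma\end{pmatrix}$,

$$M(a^k-a^{k+1})=\Big(\Phi^\top(\Phi x^{k+1}-y)+\Gamma^\top z^{k+1},\ (\pi_iz_i^{k+1}-\Gamma_ix^{k+1})_i\Big).\tag{4}$$

Consequently $\psi$ is firmly non-expansive:

$$\|\psi(a)-\psi(a')\|_M^2+\|(a-\psi(a))-(a'-\psi(a'))\|_M^2\le\|a-a'\|_M^2 .\tag{5}$$

We use the standard consequences of (5), see [1]. The sequence $a^k$ converges to a saddle point, and its $M$-distance to any saddle point is non-increasing. The residual $r_k=\|a^{k+1}-a^k\|_M$ is non-increasing and square-summable, so $r_k=o(k^{-1/2})$.

By (4), one step increases the squared $M$-distance between orbits with data $y$ and $y'$ by at most $\frac12\|y-y'\|^2$. Hence $y\mapsto a^k$ is $O(\sqrt k)$-Lipschitz.

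Finally, let $\alpha=\lambda\sqrt{\tau/\sigma}$. Replacing $(x,z,y,\Phi,\Gamma)$ by $(x/\alpha,\,z/\lambda,\,\sqrt\tau y/\alpha,\,\sqrt\tau\Phi,\,\sqrt{\sigma\tau}\Gamma)$ reduces (2) to $\lambda=\sigma=\tau=1$. All choices of these parameters are therefore equivalent up to a rescaling of the problem.

**2.2. The differentiated scheme.** For a direction $d\in\mathbb R^n$, the scheme [7, Eq. (49)] starts from $\tilde x^0=0$, $\tilde z^0=0$ and reads

$$\begin{aligned}\tilde x^{k+1}&=(\mathrm{Id}+\tau\Phi^\top\Phi)^{-1}\big(\tilde x^k+\tau(\Phi^\top d-\Gamma^\top\tilde z^k)\big),\\ \tilde z_i^{k+1}&=D_i^k\big(\tilde z_i^k+\sigma\Gamma_i(2\tilde x^{k+1}-\tilde x^k)\big).\end{aligned}\tag{6}$$

Here, with $\hat z_i=z_i^k+\sigma\Gamma_iv^{k+1}$, we set $D_i^k=\mathrm{Id}$ if $\|\hat z_i\|\le\lambda+\beta_k$. Otherwise $D_i^k$ is $\lambda/\|\hat z_i\|$ times the orthogonal projector onto $\hat z_i^\perp$.

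When $\beta_k=0$, this is the chain rule applied with Clarke Jacobians of semi-algebraic Lipschitz maps. By [4], for almost all $y$, every $x^k$ then has a classical Jacobian $J^k$, and $\tilde x^k=J^kd$.

Let $\delta=y-\Phi\hat x(y)$, and suppose that the solution is unique near $y$ and that $\Phi J\delta\neq0$. One has $J\Phi\hat x=\hat x$ almost everywhere [7, Theorem 20]. The re-fitting and its approximation, computed with $d=y$, are

$$\begin{aligned}\mathcal R(y)&=\hat x+\rho(Jy-\hat x),&\rho&=\frac{\langle\Phi J\delta,\delta\rangle}{\|\Phi J\delta\|^2},\\ \mathcal R^k(y)&=x^k+\rho_k(\tilde x^k-x^k),&\rho_k&=\frac{\langle\Phi(\tilde x^k-x^k),\,y-\Phi x^k\rangle}{\|\Phi(\tilde x^k-x^k)\|^2}.\end{aligned}\tag{7}$$

**3. Re-fitting with and without a threshold.**

**3.1. Failure of exact differentiation.** Our main result is the following.

**Theorem 1.** *Let $\lambda,\sigma,\tau>0$. There exist $\Phi\in\mathbb R^{4\times23}$, an operator $\Gamma$ with $\sigma\tau\|\Gamma\|^2<1$, an open set $Y\subset\mathbb R^4$ and a subset $Y'\subset Y$ of positive Lebesgue measure such that, for $x^0=0$, $z^0=0$ and $\beta_k=0$, the following hold.*

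1. *For $y\in Y$, the saddle point is unique and is an affine function of $y$. Moreover, $\Phi$ is injective on $\operatorname{Ker}\Gamma_{\mathcal I^c}$.*
2. *For $y\in Y'$, all the Jacobians $J^k$ exist and are computed by (6). One has $\Phi J^k\to\Phi J$, but $J^k$ has no limit. Some non-zero entry of $J$ is approximated with a relative error of at least $1/2$ infinitely often.*
3. *For $y\in Y'$, the sequence $\mathcal R^k(y)$ does not converge to $\mathcal R(y)$.*

The proof is given in Section 4.

*Remark* 2. The map $\psi$ is semi-algebraic and Lipschitz in $(a,y)$. Thus the contraction assumption of [5, Corollary 2] cannot be replaced by firm non-expansiveness and uniqueness of the fixed point. Also, since $\hat x$ is affine on $Y$, the quotient $(x^k(y+\varepsilon d)-x^k(y))/\varepsilon$ converges to $Jd$ for each fixed small $\varepsilon>0$. On this problem, finite differences succeed where exact differentiation fails.

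**3.2. Convergence with a vanishing threshold.**

**Theorem 3.** *Consider any problem (1), with $\sigma\tau\|\Gamma\|^2<1$, and let $\beta_k=\beta(k+1)^{-1/4}$ with any $\beta>0$. For almost every $y$ at which (1) has a unique solution, for every initialization and every $d$, one has $\tilde x^k\to Jd$. If moreover $\Phi J\delta\ne0$, then $\mathcal R^k(y)\to\mathcal R(y)$.*

The proof follows the identification strategy of [7, Theorem 21] and is postponed to Appendix C.

**3.3. Limitations.** In Theorem 1, $\Phi$ has a kernel and $\Gamma$ is built for the purpose. The theorem makes no claim about denoising or about the discrete gradient of an image. The problem depends on the step sizes through the rescaling of Subsection 2.1. The set $Y'$ is small and the time scales are very large, so the result concerns the validity of the method and not its typical numerical behavior.

**4. A problem on which the solver folds.**

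**4.1. The mechanism.** We start with an informal description. Consider a point $(u,w)$ confined to the half-plane $w\ge0$ and moving according to

$$u'=12(g-w),\qquad w'=12u+(\text{reaction of the boundary}).$$

Suppose first that $g=0$. A point $(u,0)$ with $u\le0$ stays at rest, while a point with $u>0$ makes a half turn and stops at $(-u,0)$. The boundary line is thus folded. If instead $w$ is held at zero and $g>0$, the line is translated. Alternating the two phases gives maps $u\mapsto C_j-|u|$. If $C_j$ decreases geometrically with a ratio larger than $1/2$, these maps shrink an interval to a point with slope $\pm1$.

Below, $u$ is a primal variable, and $w$ and $g$ are dual ones. A variable $\xi_1$ makes the motion take place in logarithmic time, a variable $\xi_2$ sets the size of the translations, and a damped oscillator $(h,\zeta)$ switches between the phases.

**4.2. The core problem.** For $\omega=(s,q,\xi_1,\xi_2,\zeta,g,w)\in\mathbb R^7$, define the linear forms

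$$\begin{gathered}L_1=s,\quad L_2=q,\quad L_3=\xi_1,\quad L_4=\xi_2,\quad L_{5,6}=s\pm(\zeta-g),\quad L_{7,8}=s\pm(g-w),\\ L_9=w,\quad L_{10}=g,\quad L_{11}=q-g-w/30,\quad L_{12}=L_{13}=L_{14}=0 .\end{gathered}$$

The sum of their squares is at most $12\|\omega\|^2$. We can therefore add forms $L_{15},\dots,L_{22}$ so that $L\in\mathbb R^{22\times7}$ satisfies $L^\top L=16\,\mathrm{Id}$. The first fourteen rows of $L$ have rank seven, and so do the last eight.

The primal variable is $x=(X_1,X_2,\mu_1,\mu_2,h,U,\eta)$, with $\eta\in\operatorname{Ker}L^\top\subset\mathbb R^{22}$. It has dimension $21$. We set $\Phi x=(X_1,X_2)$ and

$$\nu_3=\mu_1,\quad\nu_4=\tfrac65\mu_1+\mu_2,\quad\nu_{5,6}=\tfrac{11}5\mu_1\pm11h,\quad\nu_{7,8}=360\mu_2\pm12(U-X_2).$$

The following table defines $\Gamma$ and names the dual coordinates.

| block $i$ | $\Gamma_ix$ | $z_i$ |
|---|---|---|
| $0$ | $(X_1-\sum_{j=3}^8\nu_j+\eta_9+\eta_{10}+\eta_{11},\ 0)$ | $(n_0,\ell_0)$ |
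| $1,2$ | $(X_1,\ \mu_i+\eta_i)$ | $(n_i,\ell_i)$ |
| $3,\dots,8$ | $(\nu_i,\ \eta_i)$ | $(n_i,\ell_i)$ |
| $9,10,11$ | $(-\eta_i,\ \eta_{i+3})$ | $(1-\ell_i,\ \ell_{i+3})$ |
| $12,\dots,15$ | $(\eta_{2i-9},\ \eta_{2i-8})$ | $(\ell_{2i-9},\ \ell_{2i-8})$ |

For any state $(x,z)$, we put $\ell=(\ell_1,\dots,\ell_{22})$ and

$$\omega=L^\top\ell/16,\qquad u=U-y_2,\qquad X=y_1-3 .$$

We take $\lambda=1$ and $\sigma=16\tau$, where $\tau$ is a fixed, sufficiently small constant.

Let $\Delta$ denote the increment over one step, a superscript $+$ the next iterate, and $\mathbf e_i$ the coordinate vectors. The primal update becomes

$$\begin{aligned}\Delta\eta&=-\tau\,\Pi_{\operatorname{Ker}L^\top}\big(\ell-(1-n_0)(\mathbf e_9+\mathbf e_{10}+\mathbf e_{11})\big),\\ \Delta\mu_j&=\tau\Big(\sum_{i=3}^8\frac{\partial\nu_i}{\partial\mu_j}(n_0-n_i)-\ell_j\Big),\\ \Delta h&=11\tau(n_6-n_5),\qquad\Delta U=12\tau(n_8-n_7),\\ \Delta X_1&=\tau(y_1-X_1^+-n_0-n_1-n_2),\\ \Delta X_2&=\tau\big(y_2-X_2^++12(n_7-n_8)\big).\end{aligned}\tag{8}$$

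**Lemma 4.** *For $y_1>3$, the core problem has a unique saddle point. It is given by $X_1=X$, $X_2=U=y_2$ and $n_i=1$, all other coordinates being zero. Moreover, $\Phi$ is injective on $\operatorname{Ker}\Gamma_{\mathcal I^c}$.*

*Proof.* This point $(x^\star,z^\star)$ is fixed by (3) and (8).

Any primal solution $x$ satisfies $\Phi x=\Phi x^\star$ and $\Gamma_ix\in\mathbb R_+z_i^\star$. Thus $\nu_i\ge0$, $\eta_1=-\mu_1$, $\eta_2=-\mu_2$ and $\eta_9,\eta_{10},\eta_{11}\le0$, and the other $\eta_j$ vanish. The equation $L^\top\eta=0$ then gives $\mu_1=0$ and $\mu_2=\eta_{11}=\eta_{10}=30\eta_9\le0$. Since all $\nu_i\ge0$, we get $\mu_2=h=0$ and $U=X_2$, so $x=x^\star$.

Any dual solution has $z_0=z_1=z_2=(1,0)$. Stationarity in $\mu$ gives $n_i=1$ for $3\le i\le8$, and stationarity in $\eta$ gives $\ell=L\omega$. Hence $s=q=\xi_1=\xi_2=0$ and $\zeta=g=w$. The constraints $\ell_9,\ell_{11}\ge0$ force $w=0$.

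Finally, if $\Gamma_ix=0$ for all $i\ge3$, then $\eta=0$, $\mu=0$, $h=0$ and $U=X_2$. Such an $x$ is determined by $\Phi x$. □

**4.3. Slow orbits.** Let $t_0$ be a large parameter and $S_0=t_0^{-6/5}$. We consider data with

$$|y_1-4|<t_0^{-2},\qquad|y_2|<S_0 .\tag{9}$$

Constants in $O(\cdot)$ depend only on the core problem and on $\tau$. In this section and in Appendices A and B, $o(1)$ tends to zero as $t_0\to\infty$, uniformly in all other variables.

Consider the oscillator, in the variable $\log t$,

$$h'=11\zeta/X,\qquad\zeta'=-H,\qquad\text{where}\quad H=11h/X+\tfrac{11}5\zeta .\tag{10}$$

Its solutions are parametrized by $Z\in\mathbb C$ through

$$H=t^{-11/10}\operatorname{Re}\big(Z(t/t_0)^{\mathrm i\varpi}\big),\qquad\varpi=\sqrt{121/X^2-1.21}.$$

To a state at time $t$ we associate the number $Z$ of the solution passing through $(h,\zeta)$, and the number $b=t^{6/5}\xi_2^2/2$. The map $(h,\zeta)\mapsto Z$ is real-linear, and $|Z|$ is comparable to $t^{11/10}\|(h,\zeta)\|$.

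The period is $P=2\pi/\varpi=0.5740\ldots+o(1)$. The constants were chosen so that, with fixed margins,

$$e^{-31P/25}<\tfrac12<\kappa,\qquad\text{where}\quad\kappa=e^{-6P/5}=0.502\ldots\tag{11}$$

*Definition* 5. Let $t\ge t_0$, and let $(\xi_1,\xi_2,\zeta,h,u)$ satisfy

$$\tfrac12\le t\xi_1^2\le2,\qquad\tfrac12\le b\le2,\qquad|Z|\le2,\qquad|u|\le10\,\xi_2^2 .\tag{12}$$

Set $q=\xi_2^2/2$ and $s=\xi_1^2/2+\frac65q$, and choose $g,w\ge0$ with $g+w/30\le q$. The associated *resting point* is the state with

$$\begin{gathered}X_1=X,\quad X_2=y_2,\quad U=y_2+u,\quad(\mu_1,\mu_2)=(Xs,Xq),\quad\eta=0,\\ \ell_0=0,\quad\ell=L\omega,\quad n_i=(1-\ell_i^2)^{1/2}.\end{gathered}$$

A state is *prepared with offset $u$* if all its dual blocks lie in their discs, blocks $0,\dots,8$ are saturated, and it is within $t_0^{-29/20}$ of the resting point at time $t_0$ with this value of $u$ and with $\xi_1=t_0^{-1/2}$, $\xi_2>0$, $b=Z=1$, $g=w=0$.

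**Lemma 6.** *For $t_0$ large, a resting point $\bar a$ satisfies $\nu_i\ge t^{-6/5}$ for $3\le i\le8$, and $\|\psi(\bar a)-\bar a\|=O(t^{-3/2})$.*

*Proof.* The first claim follows from $\mu_1\ge1/(5t)$, $h=O(t^{-11/10})$ and $|u|\le20q$. By (8), the primal increments are $O(t^{-2})$. For $i\le8$, the vector $\Gamma_ix$ is within $O(t^{-3/2})$ of $\mathbb R_+z_i$. For $i\ge9$ it vanishes. □

Along an orbit, we attach the time $t=t_0+\tau k$ to step $k$. Let $T_j=t_0e^{jP}$ and $S_j=T_j^{-6/5}$. Denote by $u_j,b_j,Z_j$ the values at the first step with $t\ge T_j$. Near $(b,Z)=(1,1)$, define the smooth functions

$$A(b,Z)=\frac{12b}X\int_0^{\phi_1}e^{-6\phi/5}d\phi,\qquad B(b,Z)=\frac{12b}X\int_{\phi_2}^Pe^{-6\phi/5}d\phi,$$

where $\phi_1=P/4-(\arg Z)/\varpi$ and $\phi_2=\phi_1+P/2$. We write $A_j$ and $B_j$ for their values at $(b_j,Z_j)$.

**Proposition 7.** *Let $t_0$ be large, assume (9), and let $a^0$ be prepared with an offset of modulus at most $\frac54S_0$. Along the whole orbit, blocks $0,\dots,8$ are saturated, $\ell_i=O(1/t)$ for $i\in\{0,1,2,7,8\}$, $u=O(t^{-6/5})$ and $(b,Z)=(1,1)+o(1)$. Moreover, for all $j\ge0$,*

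$$u_{j+1}=S_jB_j-|u_j+S_jA_j|+O(T_j^{-31/25}).\tag{13}$$

The proof is postponed to Appendix A.

**4.4. Starting from zero.** The next proposition adds two observed variables and some blocks. They drive the solver from the origin to a prepared state and have no influence afterwards. The shift $\chi$ will serve to handle the particular direction $d=y$.

**Proposition 8.** *Let $t_0$ be large. For each $\chi\in\{0,1\}$ there is a problem (1) in the variables $(x,X_3,X_4)$, with $\sigma\tau\|\Gamma\|^2<1$ and $\Phi(x,X_3,X_4)=(X_1,X_2,X_3,DX_4)$ for some $D>0$, having the following properties. Let the data be $(y_1,y_2+\chi,y_3,y_4)$, with (9) and with $(y_3,y_4)$ in a suitable open disc, and start (2) from zero.*

1. *The saddle point is unique and affine in the data, and its core part is that of Lemma 4. The map $\Phi$ is injective on $\operatorname{Ker}\Gamma_{\mathcal I^c}$, and $\Phi J=\mathrm{Id}$.*
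2. *The dual iterates of the added blocks do not depend on the data.*
3. *From some step $K$ on, the core variables follow the iteration of the core problem and depend only on $(y_1,y_2)$, not on $\chi$. They are Lipschitz in $y_2$ with constant $O(1)$.*
4. *At step $K$ they are prepared with offset $-c\,y_2$, for a constant $c\in[\frac34,\frac54]$.*

The proof is postponed to Appendix B.

**4.5. Proof of Theorem 1.** By rescaling, it suffices to treat our values of $\lambda,\sigma,\tau$. We use the problems of Proposition 8, which gives the first assertion. We count time from step $K$, so that Proposition 7 applies.

Fix $y_1$, and let $y_2$ range over $I=[-S_0/2,S_0/2]$. Put $f_j=u_j+S_jA_j$ and $C_j=S_jB_j+S_{j+1}A_{j+1}$. These are continuous functions of $y_2$, and (13) reads

$$f_{j+1}=C_j-|f_j|+O(T_j^{-31/25}).\tag{14}$$

The iterates are $O(1)$-Lipschitz in $y_2$, so $(b_j,Z_j)$ is $O(T_j^{11/10})$-Lipschitz. It follows that $S_jA_j$ and $C_j$ are $O(T_j^{-1/10})$-Lipschitz.

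We build partitions of $I$, the $j$-th one having at most $2^j$ intervals, starting from $I$ itself. To pass from $j$ to $j+1$, we cut at a zero of $f_j$ each interval at whose endpoints $f_j$ has opposite signs. Let $V_j$ be the sum of the absolute increments of $f_j$ over the $j$-th partition. The corresponding sum for $|f_j|$ over the next partition is also $V_j$. Hence (14) gives

$$V_{j+1}\ge V_j-O(T_j^{-1/10})|I|-O(2^jT_j^{-31/25}).$$

By (11), the losses are summable, with total $O(t_0^{-1/25})|I|$. Since $V_0\ge(\frac34-o(1))|I|$, we obtain, for $t_0$ large,

$$\int_I\Big|\frac{\partial u_j}{\partial y_2}\Big|\,dy_2\ge\tfrac23|I|\qquad\text{for all }j .$$

Let $(E_1^k,E_2^k,0,0)$ be the row of $J^k-J$ that corresponds to $U$. Since $\hat U=y_2$, we have $E_2^k=\partial u/\partial y_2$, and the corresponding entry of $J$ equals $1$. The functions $E_2^k$ are uniformly bounded. By the reverse Fatou lemma, $\limsup_k|E_2^k|>1/2$ on a subset of $I$ of positive measure.

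On the other hand, $u\to0$ uniformly, so $E_2^k\to0$ weakly-$*$ in $L^\infty(I)$. At almost every point where $E_2^k$ has a limit, this limit is therefore zero. Thus $E_2^k$ has no limit at almost every point of our subset. By Fubini's theorem, this happens on a set of data of positive measure. We remove from it the null set of Subsection 2.2.

Next, for $i\in\{0,1,2,7,8\}$, we have $n_i=(1-\ell_i^2)^{1/2}$ with $\ell_i=O(1/k)$ and $\nabla_y\ell_i=O(\sqrt k)$. Hence $\nabla_yn_i\to0$, and (8) shows that the gradients of $X_1$ and $X_2$ converge to those of their limits. The same holds for $X_3$ and $X_4$, by item 2 of Proposition 8. Thus $\Phi J^k\to\Phi J=\mathrm{Id}$, which completes the second assertion.

The first entry of $\delta$ is $3$, so $\rho_k\to\rho=1$. By (7), $\mathcal R^k\to\mathcal R$ would then imply

$$E_1^ky_1+E_2^k(y_2+\chi)\to0 .$$

For $k\ge K$, the numbers $E_1^k$ and $E_2^k$ do not depend on $\chi$. Where $E_2^k\not\to0$, this convergence cannot hold for both $\chi=0$ and $\chi=1$. For one of the two problems, it therefore fails on a set of positive measure. This proves the third assertion. □

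**5. Conclusion.** Convexity, semi-algebraicity, uniqueness of the saddle point and smoothness of the solution map do not suffice to justify differentiating a solver, even almost everywhere. The failure occurs within $\ell_1-\ell_2$ analysis, and in our example it is invisible in the limit of the predicted derivatives $\Phi J^k$. A slowly vanishing threshold removes it at no extra cost per iteration. Whether the failure can occur for isotropic total variation on a pixel grid with missing data remains open.

**Appendix A. Proof of Proposition 7.** The initial state, and hence every iterate, is within $O(t_0^{-1/2})$ of the saddle point. So blocks $12,\dots,15$ are never saturated, $n_i=1+o(1)$, and $\pi_0,\pi_1,\pi_2=1+o(1)$.

Let a bar denote the extrapolated primal variables. Equation (3) and $L^\top\bar\eta=0$ give the exact identities

$$\Delta\ell=\sigma(\bar\eta+\bar\mu_1\mathbf e_1+\bar\mu_2\mathbf e_2-N),\qquad\Delta\omega=\tau L^\top(\bar\mu_1\mathbf e_1+\bar\mu_2\mathbf e_2-N).\tag{15}$$

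Here $N_i=\pi_i\ell_i^+$ for $1\le i\le8$. For $9\le i\le11$, we have $N_i=-\pi_i(1-\ell_i^+)$ and $N_{i+3}=\pi_i\ell_{i+3}^+$, and we put $c_i=-\tau N_i\ge0$. The other entries of $N$ vanish.

We call a step $k$ *regular* if (12) holds, blocks $0,\dots,8$ are saturated, and

$$r_k\le t^{-7/5},\qquad|s|+|q|+|\mu_1|+|\mu_2|\le10/t .\tag{16}$$

By Lemma 6, $r_0=O(t_0^{-29/20})$, and step $0$ is regular. We derive all estimates up to the first non-regular step, and show that there is none. We begin with a lemma.

**Lemma 9.** *Let $k$ be regular and $\varepsilon=r_k+t^{-3/2}$. Then $a^k$ is within $O(\varepsilon)$ of a resting point with the same $(\xi_1,\xi_2,\zeta,h,u)$. Moreover, $\pi_i=\nu_i+O(\varepsilon)>0$ for $3\le i\le8$, and $c_i>0$ implies $L_i\omega=O(\varepsilon)$.*

*Proof.* Every increment is $O(\varepsilon)$. By (3) for block $0$, $\ell_0=O(\varepsilon)$, so $1-n_0=O(\varepsilon)$. The first line of (8) gives $\ell=L\omega+O(\varepsilon)$. As $\ell_9,\ell_{10},\ell_{11}\ge0$, we have

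$$g,w\ge-O(\varepsilon),\qquad g+w/30\le q+O(\varepsilon).$$

Thus $\ell_i=O(1/t)$ for $i\in\{1,2,5,\dots,8\}$. Using saturation, the other lines of (8) give

$$X_1=X+O(\varepsilon),\quad X_2=y_2+O(\varepsilon),\quad q=\tfrac12\xi_2^2+O(\varepsilon),\quad s=\tfrac12\xi_1^2+\tfrac65q+O(\varepsilon).$$

The first coordinates in (3) give $\pi_1,\pi_2=X+O(\varepsilon)$, and $\pi_i=\nu_i+O(\varepsilon)=O(1/t)$ for $3\le i\le8$. In particular $N_3,\dots,N_8=O(t^{-3/2})$.

Let $9\le i\le11$. If $c_i>0$, then $z_i^+$ is saturated. Since $\ell_{i+3}^+=O(\varepsilon)$, this gives $L_i\omega=O(\varepsilon)$. Now $L_9/30+L_{10}+L_{11}=q\gg\varepsilon$, so one of the three $c_i$ vanishes. The $g$ and $w$ components of (15) show that $c_{10}-c_{11}$ and $c_9-c_{11}/30$ are $O(\varepsilon)$. Hence all three are $O(\varepsilon)$.

The $s$ and $q$ components of (15) now give $(\mu_1,\mu_2)=(Xs,Xq)+O(\varepsilon)$, and the first identity in (15) gives $\eta=O(\varepsilon)$. This proves the first claim. The positivity of $\pi_i$ follows from Lemma 6. □

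**A.1. The residual stays small.** Let $\bar a$ be the resting point of Lemma 9. Sum (5) over $W$ steps of the orbits of $a^k$ and $\bar a$. At one of these steps, their increments differ by at most $\|a^k-\bar a\|_M/\sqrt W$. Residuals are non-increasing along both orbits, so Lemma 6 gives

$$r_{k+W}\le O(t^{-3/2})+O(r_k+t^{-3/2})/\sqrt W .$$

For a large fixed $W$, this is at most $r_k/2+O(t^{-3/2})$. The first inequality in (16) therefore propagates; during the first $W$ steps it follows from $r_k\le r_0$.

By Lemma 9, the sum in (16) is at most $3/t$ at a regular step, and it changes by $O(t^{-7/5})$ in one step. Saturation propagates because $\pi_i>0$. It remains to propagate (12).

**A.2. The slow equations.** By (15) and Lemma 9,

$$\Delta\xi_1=-\tau\pi_3\ell_3^+=-\tau\big(X\xi_1^2/2+O(t^{-6/5})\big)\xi_1 .$$

Thus $\Delta(\xi_1^{-2})=\tau X+O(t^{-1/5})$, and $\xi_1^{-2}=Xt+O(t^{4/5})$. It follows that

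$$\mu_1=\frac1{2t}+O(t^{-6/5}),\qquad s=\frac1{2Xt}+O(t^{-6/5}).$$

For saturated blocks, $n_{i+1}-n_i=(\ell_i^2-\ell_{i+1}^2)/(n_i+n_{i+1})$. Together with Lemma 9, this yields

$$\begin{aligned}n_6-n_5&=2s(\zeta-g)+O(t^{-12/5}),&N_5-N_6&=H/t+O(t^{-11/5}),\\ n_8-n_7&=2s(g-w)+O(t^{-12/5}),&N_7-N_8&=12u/(Xt)+O(t^{-12/5}).\end{aligned}$$

Substituting into (8) and (15), we obtain

$$\begin{aligned}\Delta\xi_2&=-\tfrac\tau t\big(\tfrac35+O(t^{-1/5})\big)\xi_2,\\ \Delta h&=\tfrac\tau t\big(11\zeta/X+O(t^{-6/5})\big),\qquad\Delta\zeta=\tfrac\tau t\big(-H+O(t^{-6/5})\big),\\ \Delta g&=\tfrac\tau t\big(H+O(t^{-6/5})\big)+c_{10}-c_{11},\\ \Delta w&=\tfrac\tau t\big(12u/X+O(t^{-7/5})\big)+c_9-c_{11}/30,\\ \Delta u&=\tfrac\tau t\big(12(g-w)/X+O(t^{-7/5})\big).\end{aligned}\tag{17}$$

Since $\Delta\log t=\tau/t+O(t^{-2})$, the first line gives $\Delta b=O(t^{-6/5})$, and comparison with (10) gives $\Delta Z=O(t^{-11/10})$. Hence $(b,Z)=(1,1)+o(1)$. Only the bound on $u$ in (12) is left.

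**A.3. The two phases.** Fix $j$, and use the time $\phi=\log(t/T_j)\in[0,P]$. Write

$$S=S_j,\qquad\epsilon=T_j^{-7/5},\qquad\theta=T_j^{-1/25}.$$

Note that $\epsilon\ll\theta S=T_j^{-31/25}$. On this cycle, $u,g,w=O(S)$. The bounds on $\Delta b$ and $\Delta Z$ give $q=\bar q+O(\epsilon)$ and $H=\bar H+O(S)$, where

$$\bar q=Sb_je^{-6\phi/5},\qquad\bar H=t^{-11/10}\operatorname{Re}(Z_je^{\mathrm i\varpi\phi}).$$

The function $\bar H$ is negative on $(\phi_1,\phi_2)$ and positive outside $[\phi_1,\phi_2]$. At distance at least $\theta/3$ from $\phi_1$ and $\phi_2$, it satisfies $\theta|\bar H|\gg S$, because $T_j^{-11/10}\theta^2=T_j^{1/50}S$.

We use the following elementary observation on intervals where this last bound holds. Suppose that a sequence $F=O(S)$ has increments $O(\epsilon)$, and that $\Delta F\le-\tau|\bar H|/(2t)$ whenever $F$ exceeds a fixed multiple of $\epsilon$. Then $F\le O(\epsilon)$ after a time $\theta/3$, and this persists to the end of the interval.

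Where $\bar H<0$, take $F=g$. When $F$ is large compared with $\epsilon$, we have $c_{10}=0$, and (17) gives the required decrease. Thus

$$g=O(\epsilon)\qquad\text{on }[\phi_1+\theta,\phi_2-\theta].\tag{18}$$

Where $\bar H>0$, first take $F=\bar q-g-w/30$. When it is large, $c_{11}=0$, and $c_9,c_{10}$ can only decrease it. Once this quantity is $O(\epsilon)$, take $F=\bar q-g+30w$. When the latter is large, so is $w$, and then $c_9=0$. The terms in $c_{11}$ cancel, and $c_{10}$ can only decrease $F$. We conclude that

$$g=\bar q+O(\epsilon),\quad w=O(\epsilon)\qquad\text{on }[\theta,\phi_1-\theta]\cup[\phi_2+\theta,P].\tag{19}$$

**A.4. The fold.** Let $f_j=u_j+S_jA_j$ and $\gamma=10(\kappa^{3/4}-\kappa^{5/4})\in(1.7,1.8)$. Direct integration gives

$$A_j=10(1-\kappa^{1/4})+o(1)<1.6,\qquad S_jB_j+S_{j+1}A_{j+1}=(\gamma+o(1))S_j .$$

We prove by induction that $|f_j|\le2\gamma S_j$. This holds for $j=0$ by the assumption on the offset.

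The part of the cycle not covered by (18) and (19) has length $O(\theta)$, so $u$ changes there by $O(\theta S)$. Also, $w$ can grow by at most $O(\theta S)$ on $[\phi_1-\theta,\phi_1+\theta]$, since $c_9=0$ unless $w=O(\epsilon)$. By (17) and (19),

$$(u,w)=(f_j,0)+O(\theta S)\qquad\text{at }\phi=\phi_1+\theta .$$

On $[\phi_1+\theta,\phi_2-\theta]$, we have $c_{11}=0$ as long as $w\le6S$. Let $Q(\phi)=\frac{12}X\int_{\phi_1+\theta}^\phi u$, the iterates being interpolated by step functions. Then

$$w(\phi)=Q(\phi)-\min_{[\phi_1+\theta,\phi]}Q+O(\theta S),\qquad u(\phi)=f_j-\frac{12}X\int_{\phi_1+\theta}^\phi w+O(\theta S).\tag{20}$$

The first relation is the usual Skorokhod reflection formula. For the lower bound, sum (17) from any earlier time, using $c_9\ge0$ and $w\ge-O(\epsilon)$. For the upper bound, sum it from just after the last step at which $c_9>0$, or from the start if there is none.

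Without error terms, (20) has an explicit solution. It is $(f_j,0)$ if $f_j\le0$, and otherwise it is

$$f_j(\cos\vartheta,\sin\vartheta),\qquad\vartheta=\min\{\pi,\,12(\phi-\phi_1-\theta)/X\}.$$

The map $Q\mapsto Q-\min Q$ is $2$-Lipschitz for the uniform norm. By Gronwall's inequality, $(u,w)$ stays within $O(\theta S)$ of this solution. In particular $w\le6S$ throughout. As $6P>\pi$, we reach $u=-|f_j|+O(\theta S)$ at $\phi_2-\theta$. A last use of (19) gives (13).

During the cycle, these descriptions give $|u|\le6S$, whereas $10\xi_2^2\ge9S$. Hence (12) propagates. Finally,

$$|f_{j+1}|=\big|\gamma S_j-|f_j|\big|+o(S_j)\le(\gamma+o(1))S_j\le2\gamma S_{j+1},$$

because $2\kappa>1$. This completes the induction. Every step is regular, and the remaining assertions follow from Lemma 9. □

**Appendix B. Proof of Proposition 8.**

**B.1. Steering with external forces.** Run the core iteration from zero with data $(y_1,y_2+\chi)$. In the primal update from step $k\ge1$, add the force $F^k-\chi\mathbf e_{X_2}$ to $\Phi^\top y-\Gamma^\top z^k$. The vectors $F^k$ will not depend on the data, and will vanish for $k\ge K$.

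Each forced step is still non-expansive. Since $\Gamma(\mathbf e_{X_2}+\mathbf e_U)=0$, changing $y_2$ is equivalent, up to a translation along $\mathbf e_{X_2}+\mathbf e_U$, to changing the initial point. The iterates are therefore $O(1)$-Lipschitz in $y_2$.

Call *nominal* the orbit with $(y_1,y_2)=(4,0)$. The forces allow us to prescribe its primal iterates from step $2$ on, or equivalently its extrapolations $v^k$. Let $(x^\circ,z^\circ)$ be the nominal resting point that defines a prepared state with offset zero, and let $\ell^\circ$ be its vector $\ell$.

By the rank properties of $L$, there are $\eta',\eta''\in\operatorname{Ker}L^\top$, of size $O(t_0^{-1/2})$, such that

$$\eta_i''=\ell_i^\circ\quad(i\le14),\qquad\eta_i'+\eta_i''=\ell_i^\circ\quad(i\ge15).$$

We regard them as primal vectors whose other components vanish. The nominal orbit is prescribed as follows.

- Take $x^2=-x^1$ and $x^3=0$. For small $\tau$ no block saturates, so $z^3=\sigma\Gamma(x^1+x^2+2x^3)=0$.
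- Take $v^4=\eta'/\sigma$. Again no block saturates.
- With $\Lambda=t_0^2$, let $v^5$ have components $X_1=\Lambda^2$, $\mu_1=\mu_2=\Lambda$, $h=U=X_2=0$ and $\eta=\Lambda(\mathbf e_2-\mathbf e_9/30-\mathbf e_{10}-\mathbf e_{11})\in\operatorname{Ker}L^\top$. This saturates blocks $0,\dots,11$ at $(1,0)+O(t_0^{-2})$ and leaves the others unchanged.
- Take $v^6=x^\circ+\eta''/\sigma$. Then $z^6=z^\circ+O(t_0^{-3/2})$.
- Take $v^k=x^\circ$ for $6<k\le K$. Each step halves $x^k-x^\circ$, and $z^k=z^\circ+O(kt_0^{-3/2})$.

We choose $K=O(\log t_0)$ so that $\|x^K-x^\circ\|$ and $(1+\tau)^{-K}$ are at most $t_0^{-2}$.

Now take any data satisfying (9). Up to the computation of $x^5$, no block saturates. The deviation from the nominal orbit is then linear in $(y_1-4,y_2)$ and independent of $\chi$. In particular, the orbit does not depend on $\chi$ from step $3$ on.

In this linear regime, $y_2$ affects only $X_2$, $U$ and $n_7-n_8$. The deviation of $x^5$ is thus

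$$y_2(\alpha_1\mathbf e_{X_2}+\alpha_2\mathbf e_U)+O(t_0^{-2}),\qquad\alpha_1,\alpha_2=O(\tau),$$

and we take $\tau$ so small that $|\alpha_1|,|\alpha_2|\le1/4$. The deviation of $z^5$ is $O(t_0^{-2})$.

For $5\le k\le K$, compare the orbit with the nominal one translated by

$$y_2\Big(\big(1-(1-\alpha_1)(1+\tau)^{5-k}\big)\mathbf e_{X_2}+\alpha_2\mathbf e_U\Big).$$

This comparison sequence satisfies the primal update up to $O(t_0^{-2})$. In the dual update, the translation only changes $\nu_7$ and $\nu_8$, by at most $36S_0$, while their nominal value is $360S_0$. These two blocks therefore stay saturated, and their projections change by $O(S_0/t_0)$.

By non-expansiveness, the state at step $K$ is within $O(t_0^{-3/2}\log t_0)$ of the required resting point, with offset $-(1-\alpha_2)y_2$. Blocks $0,\dots,8$ are saturated, since the norms of the arguments of their projections exceed $1$ by at least a fixed multiple of $S_0$.

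**B.2. Producing the forces.** Add two variables $X_3,X_4$, observed through $(X_3,DX_4)$, with data within distance $1$ of $(R,DR)$. Under forces bounded independently of $R$, their extrapolated values at step $k\ge1$ are

$$R\big(1-\varrho^{k-1}(2\varrho-1)\big)+\text{a term bounded independently of }R\text{ and }k,$$

with $\varrho=(1+\tau)^{-1}$ and $\varrho=(1+\tau D^2)^{-1}$ respectively.

For $X_3$, the coefficients $\gamma_k$ of $R$ increase strictly in $(0,1)$. For $X_4$, as $D\to\infty$, they tend to $2$ for $k=1$, and to $1$ uniformly for $k\ge2$. Choose $\kappa_j\in(\gamma_j,\gamma_{j+1})$ for $1\le j<K$, and then $D$ large. For large $R$, the extrapolation of $X_3-\kappa_jX_4$ is negative for $k\le j$ and positive for $k>j$, with modulus at least a fixed multiple of $R$.

Put $G_j=(F^j-F^{j+1})/2$. Add blocks whose second coordinate is zero and whose first coordinates are

$$X_3-\kappa_jX_4+\langle G_j,x\rangle,\qquad X_3-\langle G_j,x\rangle\quad(1\le j<K),\qquad X_3+\chi X_2 .$$

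Replace each of them by $m$ copies divided by $m$. This leaves the objective unchanged and divides the norm of the added operator by $\sqrt m$. So $\sigma\tau\|\Gamma\|^2<1$ for large $m$.

The forced core orbits are bounded, uniformly in $k$ and in the data. Hence, for $R$ large, an induction shows that each added dual block equals $(\pm1,0)$ at every step $k\ge1$, with the sign imposed by $(X_3,X_4)$. The resulting force on $x$ is

$$2\sum_{k\le j<K}G_j-\chi\mathbf e_{X_2}=F^k-\chi\mathbf e_{X_2}.$$

Together with B.1, this proves items 2, 3 and 4.

Near the limit, all added blocks have a positive first coordinate. There, up to a constant, the objective is the core objective with data $(y_1,y_2)$ plus a strictly convex quadratic function of $(X_3,X_4)$. The added dual blocks must equal $(1,0)$ at any saddle point. Item 1 follows from Lemma 4 and convexity. □

**Appendix C. Proof of Theorem 3.** We may assume $\lambda=1$. Let $a^\star=(x^\star,z^\star)$ be the limit of (2), and put $\pi_i^\star=\|\Gamma_ix^\star\|$.

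**C.1. Identification.** Pair (4) with $a^{k+1}-a^\star$ and subtract the optimality conditions. Since $1-\langle z_i^\star,z\rangle\ge\frac12\|z-z_i^\star\|^2$ for $i\in\mathcal I$ and $\|z\|\le1$, we get

$$\|\Phi(x^{k+1}-x^\star)\|^2+\tfrac12\sum_{i\in\mathcal I}\pi_i^\star\|z_i^{k+1}-z_i^\star\|^2\le r_k\|a^{k+1}-a^\star\|_M=o(k^{-1/2}).$$

We claim that $\|x^k-x^\star\|=o(k^{-1/4})$. Otherwise, along a subsequence on which $k^{1/4}\|x^k-x^\star\|$ is bounded below, the normalized errors converge to a unit vector $f$. The last display and (3) give $\Phi f=0$ and $\Gamma_if\in\mathbb Rz_i^\star$ for $i\in\mathcal I$. They also show that $\Gamma_if$ lies in the normal cone to the disc at $z_i^\star$ for $i\notin\mathcal I$. Then $(x^\star+\varepsilon f,z^\star)$ is a saddle point for small $\varepsilon>0$, which contradicts uniqueness.

For $i\notin\mathcal I$, it follows that $\|\hat z_i\|\le1+o(k^{-1/4})$, so $D_i^k=\mathrm{Id}$ for large $k$. For $i\in\mathcal I$, we have $\|\hat z_i\|\to1+\sigma\pi_i^\star$. Hence $D_i^k\to P_i/(1+\sigma\pi_i^\star)$, where $P_i$ is the orthogonal projector onto $(z_i^\star)^\perp$.

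**C.2. Convergence.** For large $k$, the component of $\tilde z^k_{\mathcal I^c}$ in $\operatorname{Ker}\Gamma_{\mathcal I^c}^\top$ is constant and does not affect the other variables. We discard it. What remains is an affine recursion with converging coefficients.

The limiting matrices $D_i$ are symmetric with spectrum in $[0,1]$, so they are proximal maps. The limiting recursion is thus a primal-dual iteration, and it is firmly non-expansive. The primal part of any of its fixed points lies in $\operatorname{Ker}\Gamma_{\mathcal I^c}$ and satisfies

$$\langle\Phi\tilde x-d,\Phi f\rangle+\sum_{i\in\mathcal I}\frac{\langle P_i\Gamma_i\tilde x,\Gamma_if\rangle}{\pi_i^\star}=0\qquad\text{for all }f\in\operatorname{Ker}\Gamma_{\mathcal I^c}.\tag{21}$$

When $d=0$, taking $f=\tilde x$ shows that $x^\star+\varepsilon\tilde x$ solves (1) for small $\varepsilon$. Hence $\tilde x=0$, and the remaining dual part vanishes too. The linear part of the limiting recursion is firmly non-expansive and has no non-zero fixed vector, so its spectral radius is less than one. Therefore $\tilde x^k$ converges to the unique solution of (21).

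By semi-algebraicity, almost every $y$ with a unique solution has a neighborhood on which the solution is unique, $\hat x$ is $C^1$ and $\mathcal I$ is constant. At such a point, differentiating the optimality condition of (1) restricted to $\operatorname{Ker}\Gamma_{\mathcal I^c}$, as in [12], shows that $Jd$ solves (21). Thus $\tilde x^k\to Jd$. The last assertion follows from (7). □
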